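# ACTIVE ANOMALY DETECTION WITH SWITCHING COST AND A VISIBLE SEARCH PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A target is placed uniformly at random in one of $M\ge3$ cells. An observer sees which cell the searcher probes at each time, but not the measurements. We determine the Bayes risk that the searcher must pay to keep the target from this observer. The observation cost $c$ tends to zero, the switching cost is $O(c)$, and $M$ and the distributions are fixed, with log-likelihood ratios of finite variance.

We find the exact first-order trade-off between the risk and the observer's success probability. Every asymptotically optimal policy, including the Deterministic Bounded Switching (DBS) policy, gives the target away, except on the boundary between the two cases of DBS. For policies whose path is exactly independent of the target, we determine the minimal risk up to $o(c\sqrt{\log(1/c)})$. Its second-order term vanishes if and only if $M$ is at most an explicit, possibly infinite, threshold. A randomized policy attains this risk with $2M-2+o(1)$ expected switches. When the target has a larger dispersion than the normal cells, no policy attains it while making fewer than $2M-2$ switches with probability tending to one.

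*Index Terms*: Active hypothesis testing, anomaly detection, switching cost, privacy, second-order asymptotics.

## 1. INTRODUCTION

Chen, Huang, Feng, Zhao and Hu [1] study the search for one anomalous process when observations, switches and errors are all costly. Their DBS policy is asymptotically optimal and makes a bounded expected number of switches. In its Case I it settles on the target, and in its Case II it settles on every other cell in turn.

A main motivation for the switching cost is that the sensor rides on a robot or a UAV. Such a vehicle can be tracked by someone who has no access to its sensor, and the long stays of DBS then disclose the answer. We ask how far the guarantee of [1] can be strengthened to prevent this.

At first order, it cannot be strengthened at all, except on the boundary between the two cases. Theorem 1 gives the exact price of each level of protection. Complete concealment can cost a factor of order $M$ in Case I, but costs less than a factor $M/(M-1)$ in Case II.

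At second order there is a phase transition. A searcher saves time by staying longer in cells whose evidence happens to be weak. A concealed searcher can still do this, provided that the dwell times have the same joint law wherever the target is. Wasting no observations at second order forces a particular covariance matrix on the dwell times. Theorem 2 shows that the waste can be avoided exactly when this matrix is positive semidefinite. For one of the Poisson models of [1], this holds with 17 cells and fails with 18. Theorem 3 gives a lower bound on the number of switches needed.

**Related Work:**

The problem belongs to Chernoff's sequential design of experiments [2]. Cohen and Zhao [3] obtained the two-case rate for anomaly detection. Switching costs are treated in [1], [4]–[6], none of which restricts what the actions reveal. Non-adaptive sampling rates are studied in [7], and our first-order rate under complete concealment is that of uniform sampling.

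The closest formulations are private sequential learning [8]–[10] and evasive active hypothesis testing [11]. The former hides a point of an interval from an adversary who sees the queries. Our use of decoy cells in Theorem 1 follows the replication idea of that work. The latter compares the error exponents of a decision maker and an eavesdropper.

Square-root terms given by Gaussian maxima are known for sequential tests without sampling control [12], [13]. To our knowledge, neither the second-order effect of concealing the actions nor the threshold found here has appeared before.

## 2. PROBLEM FORMULATION

There are $M\ge3$ cells. Under hypothesis $H_m$, cell $m$ yields i.i.d. observations with density $g$, and every other cell yields i.i.d. observations with density $f$. Cells are independent, and the prior is uniform.

A policy $\Gamma=(\phi,\tau,\delta)$ probes one cell at a time, stops at time $\tau$ and declares cell $\delta$. It may use private randomization. With $\tau_s$ the number of switches, its Bayes risk is

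$$R(\Gamma)=P_e(\Gamma)+c\,\mathbf E\tau+s\,\mathbf E\tau_s .$$

As in [1], $c\to0$ and $s=O(c)$, while $M,f,g$ are fixed. We assume that $f\ne g$ are mutually absolutely continuous. We also assume that the log-likelihood ratio (LLR) $\log(g/f)$ has finite variances $V_1$ under $g$ and $V_0$ under $f$. Put

$$D_1=D(g\|f),\qquad D_0=D(f\|g),\qquad D=D_0+D_1,\qquad \theta=D_1/D,$$

$$v_1=V_1/D_1^2,\qquad v_0=V_0/D_0^2,\qquad L=\log(1/c),\qquad n=L/D .$$

We call $v_1$ and $v_0$ the *dispersions*. The result of [1] is that

$$\inf_\Gamma R(\Gamma)\sim cL/I^*,\qquad I^*=\max\{D_1,\ D_0/(M-1)\}.$$

Apart from an offset that vanishes with $c$, Case I of [1] is $M\theta\ge1$ and Case II is $M\theta<1$.

The observer knows the policy and sees the *path* $(\phi(1),\dots,\phi(\tau))$, including its length. Let $p(\Gamma)$ be the largest probability with which the target can be guessed from the path. A policy is *concealed* if the path has the same law under every $H_m$. This is equivalent to $p(\Gamma)=1/M$.

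## 3. THE CBS POLICY

In this section we construct the Concealed Bounded Switching (CBS) policy. Let $S_j$ be the current sum LLR of cell $j$. Cell $k$ is *certified* when $S_k-S_j\ge L$ for all $j\ne k$.

Call an integrable random vector $\xi\in\mathbb R^M$ *admissible* if, for each $m$, it can be coupled with independent standard normals $Z_1,\dots,Z_M$ so that

$$F_{mj}:=\theta(\xi_m+\sqrt{v_1}Z_m)+(1-\theta)(\xi_j+\sqrt{v_0}Z_j)\ge0\quad\text{a.s. for all }j\ne m. \tag{1}$$

The coupling may depend on $m$, but the law of $\xi$ may not. Here $n+\xi_j\sqrt n$ represents the time spent in cell $j$, and $Z_j$ the fluctuation of its evidence. Define

$$K=\inf\Big\{\mathbf E\sum_j\xi_j:\ \xi\text{ admissible}\Big\}. \tag{2}$$

Setting every coordinate equal to $\max(\sqrt{v_0},\sqrt{v_1})\max_i|Z_i|$ shows that $K<\infty$. Also $K\ge0$, because

$$\mathbf E\sum_j\xi_j=\frac1{M-1}\sum_m\sum_{j\ne m}\mathbf EF_{mj}. \tag{3}$$

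Fix an admissible $\xi$ and a margin $\varepsilon>0$. Let $h=\lceil n^{3/4}\rceil$, $n_0=\lceil n^{1/4}\rceil$ and $n_1=\lfloor n\rfloor-h$.

**First pass.** Probe cells $1,\dots,M$ in order, $n_1$ times each. Let $\hat m$ have the largest sum LLR over the first $n_0$ observations of each cell.

Let $Y_j$ be the sum of the other $n_1-n_0$ LLRs of cell $j$, with its sign reversed if $j\ne\hat m$. Let $G_j$ be the distribution function that this sum has when cell $\hat m$ follows $g$ and the others follow $f$. With independent uniform variables $u_j$ and the standard normal distribution function $\Phi$, set

$$Z_j=\Phi^{-1}\big((1-u_j)G_j(Y_j-)+u_jG_j(Y_j)\big).$$

**Second pass.** Draw $\xi$ from its conditional law given $Z$ in the coupling for $\hat m$. Let $x_j$ be $h+\lceil(\xi_j+\varepsilon)\sqrt n\rceil$, clipped to $\{1,\dots,2h\}$. With probability $1/n$, discard the vector $x$ and redraw it from a correcting law $\nu_{\hat m}$. Then probe cells $M,\dots,1$ in order, cell $j$ for $x_j$ steps.

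**Stopping and decision.** Check $0$ takes place at the end of the second pass. Check $t$ takes place after $t$ further rounds, each of which probes cells $1,\dots,M$ in order for $\lceil\sqrt n\rceil$ steps apiece. If cell $k$ is certified at check $t$, stop and declare $k$ with probability $a_k(x,t)$. In every other event, continue.

Lemma 3 specifies $\nu_k$ and $a_k(x,t)$ so that concealment is exact. Unlike DBS, this policy is randomized, and we make no claim about the cost of computing it.

## 4. ASYMPTOTIC ANALYSIS

Let $C_1=1/I^*$ and $C_k=\min\{k/D_1,\ M/D\}$ for $2\le k\le M$. For $p\in[1/M,1]$ define

$$C(p)=\min\Big\{\sum_kq_kC_k:\ q\ge0,\ \sum_kq_k=1,\ \sum_k\frac{q_k}k\le p\Big\}.$$

**Theorem 1 (First-Order Trade-off).** *Under the assumptions of Section 2, every family of policies with $\limsup p(\Gamma)\le p$ satisfies*

$$\liminf_{c\to0}\frac{R(\Gamma)}{cL}\ge C(p).$$

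*Some such family has $R(\Gamma)\sim C(p)\,cL$ and a bounded expected number of switches.*

The number $M/D$ is the mediant of $1/D_1$ and $(M-1)/D_0$. Hence $C_k>C_1$ for all $k\ge2$ unless $M\theta=1$. Off this boundary, every asymptotically optimal policy therefore has $p(\Gamma)\to1$. Complete concealment multiplies the risk by $C(1/M)/C(1)$, which is $M\theta$ in Case I and $M(1-\theta)/(M-1)$ in Case II.

**Theorem 2 (Second-Order Risk under Concealment).** *Under the assumptions of Section 2,*

$$\inf_{\Gamma\text{ concealed}}R(\Gamma)=c\big(Mn+K\sqrt n+o(\sqrt n)\big).$$

*This is attained by CBS policies with $\mathbf E\tau_s\to2M-2$. Moreover,*

$$K=0\iff M\theta^2\Big(1-\frac{v_1}{v_0}\Big)\le1. \tag{4}$$

Thus $K=0$ throughout Case II, and also whenever $v_1\ge v_0$. If $v_1<v_0$, then $K>0$ for all large $M$.

Unequal dwell times are essential. If all coordinates of $\xi$ are equal, as in round-robin sampling, then (1) forces

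$$\mathbf E\sum_j\xi_j\ge M(1-\theta)\sqrt{v_0}\,\mathbf E\max_{j<M}Z_j>0 .$$

A *visit* is a maximal run of probes of one cell, and the *route* is the sequence of cells visited.

**Theorem 3 (Number of Switches).** *Under the assumptions of Section 2, consider concealed policies with $\mathbf P(\tau_s\le2M-3)\to1$. Suppose that either (a) $v_1>v_0$, or (b) $v_1<v_0$ and the route equals a fixed sequence with probability tending to one. Then*

$$\liminf_{c\to0}\frac{R(\Gamma)-cMn}{c\sqrt n}>0 .$$

In case (a) we have $K=0$, so the $2M-2$ switches of CBS cannot be reduced.

*Proof:* The three theorems are proved in the Appendix. App. 1 gives the lower bounds, and App. 2 gives the matching policies. App. 3 proves (4) by showing that, above the threshold, a policy with no second-order waste would need a stopping time of negative variance. App. 4 proves Theorem 3. ∎

## 5. NUMERICAL RESULTS

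The table evaluates the formulas for $f=\mathrm{Pois}(\lambda_f)$ and $g=\mathrm{Pois}(\lambda_g)$. No simulation is involved. The first two pairs are those used in the poster presentation of [1].

| $\lambda_f$ | $\lambda_g$ | $\theta$ | $v_0$ | $v_1$ | Case ($M=5$) | $C(1/M)/C(1)$ ($M=5$) | $K=0$ exactly for |
|---|---|---|---|---|---|---|---|
| 1 | 0.1 | 0.323 | 2.70 | 1.18 | I | 1.62 | $M\le17$ |
| 1.5 | 0.001 | 0.136 | 0.894 | 0.024 | II | 1.08 | $M\le55$ |
| 0.1 | 1 | 0.677 | 1.18 | 2.70 | I | 3.38 | all $M$ |

## 6. CONCLUSION

Off the boundary between its two cases, the optimal rate of DBS is incompatible with hiding the target from someone who watches the search. Bounded switching is compatible with it: two passes attain the least concealed risk to second order. Two questions remain open. We have no closed form for $K$ when it is positive. We also do not know whether a data-dependent route can save a switch when $v_1<v_0$.

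## APPENDIX

Give each cell its own sequence of observations, whose $k$th term is revealed by the $k$th probe of that cell. Let $N_j$ be the number of probes of cell $j$.

Under $H_m$, let $W_j(k)$ be the centered sum of the first $k$ LLRs of cell $j$, with its sign reversed if $j\ne m$. Write $V^{(j)}$ for the variance of one term. Then

$$S_m-S_j=D_1N_m+D_0N_j+W_m(N_m)+W_j(N_j). \tag{5}$$

Given the other sequences and the private randomness, $N_j$ is a stopping time for sequence $j$. When $\mathbf E_mN_j<\infty$, Wald's identities give, for every fixed $k\ge0$,

$$\mathbf E_mW_j(N_j)=0,\qquad \mathbf E_m[W_j(N_j)-W_j(k)]^2=V^{(j)}\,\mathbf E_m|N_j-k|. \tag{6}$$

For an event $\mathcal E$ determined at a finite stopping time,

$$\mathbf P_j(\mathcal E)=\mathbf E_m[e^{S_j-S_m};\mathcal E]. \tag{7}$$

In particular, a policy that declares only certified cells has $P_e\le(M-1)c$.

Finally, let $\rho=\int\sqrt{fg}<1$. Under $H_m$, the process $e^{(S_j-S_m)/2}\rho^{-N_m-N_j}$ is a martingale of mean one. At a bounded stopping time with $N_m,N_j\ge k$, we therefore have

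$$\mathbf P_m(S_m-S_j\le y)\le e^{y/2}\rho^{2k}. \tag{8}$$

### 1) The Asymptotic Lower Bounds

**Lemma 1.** *If $R(\Gamma)=O(cL)$, then at time $\tau$, $\mathbf E_m(L-S_m+S_j)^+=O(\log L)$ for all $j\ne m$.*

*Proof:* Every conditional error probability is at most $\alpha=C'cL$, for some constant $C'$. Splitting according to whether $\delta=m$ and using (7),

$$\mathbf P_m(S_m-S_j\le y)\le\min\{e^y,\ \alpha+\alpha e^y,\ 1\}.$$

Integrate over $y\le L$. Use the first bound for $y\le-L$, the second for $-L<y\le\log(1/\alpha)$, and the third on the remaining interval. The first two parts are $O(1)$, and the last has length $O(\log L)$. ∎

*Proof of the lower bound in Theorem 1:* We may assume that $R(\Gamma)=O(cL)$. Fix $\epsilon\in(0,1)$ and let

$$\mathcal A=\{m:\ D_1N_m+D_0N_j\ge(1-\epsilon)L\text{ for all }j\ne m\}.$$

This set is a function of the path. By Lemma 1, (5) and (6), it contains the target with probability tending to one.

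Put $q_k=\mathbf P(|\mathcal A|=k)$, so that $\sum_{k\ge1}q_k\to1$. The observer can guess uniformly from $\mathcal A$. Hence $\sum_{k\ge1} q_k/k\le p+o(1)$.

For a set $\mathcal A$ of size $k$, consider the program

$$\min\sum_jw_j\quad\text{subject to}\quad w\ge0,\quad D_1w_m+D_0w_j\ge1\quad(m\in\mathcal A,\ j\ne m). \tag{9}$$

By symmetry and convexity, we may take $w$ equal to $w'$ on $\mathcal A$ and to $w''$ off it. The vertices $(w',w'')$ are as follows.

- For $k=1$, they are $(1/D_1,0)$ and $(0,1/D_0)$.
- For $2\le k<M$, they are $(1/D_1,0)$ and $(1/D,1/D)$.
- For $k=M$, the optimum is $w'=1/D$.

So the value of (9) is $C_k$, and $\mathbf E\tau\ge(1-\epsilon)L\sum_kq_kC_k$. Pass to a convergent subsequence of $q$, and then let $\epsilon\to0$. ∎

**Proposition 1.** *Suppose that concealed policies satisfy $R(\Gamma)\le c(Mn+O(\sqrt n))$ along a sequence $c\to0$. Define*

$$\xi^c_j=\frac{N_j-n}{\sqrt n},\qquad Z^c_j=\frac{W_j(\lfloor n\rfloor)}{\sqrt{nV^{(j)}}}.$$

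*Then $W_j(N_j)-W_j(\lfloor n\rfloor)=o_P(\sqrt n)$. Along a subsequence, $(\xi^c,Z^c)$ converges in law under each $H_m$ to a coupling satisfying (1). The limit $\xi$ is admissible, and along this subsequence*

$$\mathbf E\sum_j\xi_j\le\liminf\frac{\mathbf E\tau-Mn}{\sqrt n}.$$

*Proof:* By concealment, the law of $\xi^c$ does not depend on the hypothesis. Put $X_{mj}=\theta\xi^c_m+(1-\theta)\xi^c_j$. By (5),

$$U_{mj}:=\frac{S_m-S_j-L}{D\sqrt n}=X_{mj}+\frac{W_m(N_m)+W_j(N_j)}{D\sqrt n}.$$

By (6), $\mathbf E_mU_{mj}=\mathbf EX_{mj}$. Therefore

$$\frac1{M-1}\sum_m\sum_{j\ne m}\mathbf E_mU_{mj}=\frac{\mathbf E\tau-Mn}{\sqrt n}\le O(1). \tag{10}$$

Lemma 1 gives $\mathbf E_mU_{mj}^-\to0$, so (10) gives $\mathbf E_m|U_{mj}|=O(1)$. The noise term in $U_{mj}$ is bounded in $L^2$ by (6). Hence $\mathbf E|X_{mj}|=O(1)$ for every pair, under the common law of the path.

Because $M\ge3$, these linear forms determine $\xi^c$:

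$$(1-\theta)(\xi^c_j-\xi^c_k)=X_{mj}-X_{mk},\qquad \xi^c_m=X_{mj}-(1-\theta)(\xi^c_j-\xi^c_m). \tag{11}$$

Thus $\mathbf E|\xi^c_j|=O(1)$. By (6), $W_j(N_j)-W_j(\lfloor n\rfloor)$ then has $L^2$ norm $O(n^{1/4})$.

Tightness and the central limit theorem give a subsequence along which $(\xi^c,Z^c)$ converges under every $H_m$. In each limit, $Z$ is standard normal, and $\xi$ has one common integrable law.

Moreover, $U_{mj}$ converges in law to $F_{mj}$. This limit is nonnegative because $\mathbf E_mU_{mj}^-\to0$. Fatou's lemma applied to $U_{mj}^+$, together with (3) and (10), gives the last claim. ∎

Since $R(\Gamma)\ge c\,\mathbf E\tau$, this proves the lower bound in Theorem 2.

### 2) Asymptotic Optimality of the Policies

*Proof of achievability in Theorem 1:* Draw $k$ from a minimizer $q$ in the definition of $C(p)$, and proceed as follows.

1. Probe each cell $\lceil\sqrt L\rceil$ times, and let $\hat m$ have the largest sum LLR.
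2. Form $\mathcal A$ from $\hat m$ and $k-1$ other cells chosen uniformly.
3. Take a solution $w$ of (9) that depends only on $\mathcal A$. In index order, probe cell $j$ a further $\lceil w_j(L+L^{3/4})\rceil$ times.
4. Stop if a cell is certified. Otherwise add rounds of $\lceil L/\log(1/\rho)\rceil$ probes per cell, until a round ends with a certified cell.

By (8), $\hat m$ is correct with probability tending to one. By (5) and (6), the target is then certified after step 3 with probability tending to one. By (8), the probability that it is not certified after $t\ge1$ added rounds is at most $Me^{L/2-2tL}$. So the expected number of added rounds tends to zero. This gives $R(\Gamma)\sim C(p)cL$ and $\mathbf E\tau_s=O(1)$.

With probability tending to one, the path is a function of a set $\mathcal A$ that consists of the target and $k-1$ uniform decoys. Given such a set, the target is uniform on it. Hence $p(\Gamma)\le\sum_kq_k/k+o(1)$. ∎

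We now turn to CBS. Let $T$ be the index of the check at which it stops.

**Lemma 2.** *Disable the stopping rule of CBS, and let $\pi_{m,t}$ be the probability under $H_m$ that cell $m$ is not certified at check $t$. For any choice of the laws $\nu_k$, $\sum_{t\ge0}\pi_{m,t}\to0$.*

*Proof:* By (8),

$$\mathbf P_m(\hat m\ne m)\le\eta:=M\rho^{2n_0},$$

and $\eta$ decays faster than any power of $n$. The event that $\hat m\ne m$ or that $x$ is redrawn thus has probability at most $2/n$ for large $n$.

Off this event, $Z$ is exactly standard normal, since it is computed from observations not used for $\hat m$. So $(\xi,Z)$ follows the coupling for $m$. The central limit theorem and convergence of quantile functions give

$$W_j(n_1)/\sqrt{nV^{(j)}}-Z_j\to0\quad\text{in probability}.$$

Fix $t$. Clipping has vanishing probability. By (6), the observations after the first pass add noise of variance $O(h)=o(n)$. So (5) gives, at check $t$,

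$$\frac{S_m-S_j-L}{D\sqrt n}=F_{mj}+\varepsilon+t+o_P(1).$$

Hence $\pi_{m,t}\to0$ for each fixed $t$.

It remains to control the sum. Let $t_0=D\sqrt n/\log(1/\rho)$. By (8), the terms with $t\ge t_0$ have a sum that tends to zero.

Now let $1\le t<t_0$. Off the exceptional event above, $N_j\ge n-1+(t-\xi_j^-)\sqrt n$ at check $t$. If also $\max_j\xi_j^-\le t/4$, then for large $n$

$$D_1N_m+D_0N_j-L\ge Dt\sqrt n/2 .$$

The noise in (5) has second moment $O(n)$, uniformly in this range of $t$. Chebyshev's inequality gives

$$\pi_{m,t}\le\frac2n+\mathbf P\big(\max_j\xi_j^->t/4\big)+O(t^{-2}).$$

The first term contributes $O(n^{-1/2})$ in total. The other two are summable in $t$, uniformly in $n$. Dominated convergence completes the proof. ∎

**Lemma 3.** *For small $c$, the laws $\nu_k$ and the probabilities $a_k(x,t)$ can be chosen so that CBS is concealed and $\mathbf ET\le\sum_m\sum_{t\ge0}\pi_{m,t}$.*

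*Proof:* The path is determined by $(x,T)$. We first equalize the law of $x$, and then the law of $T$ given $x$.

*The law of $x$.* Let $\mathcal X=\{1,\dots,2h\}^M$. Let $\mu$ be the law of $x$ obtained when $\xi$ has its admissible law. Let $Q_m$ be the actual law of $x$ under $H_m$ before the redraw. These agree conditionally on $\hat m=m$, so $|Q_m(x)-\mu(x)|\le\eta$.

The matrix $B_{mk}=\mathbf P_m(\hat m=k)$ is stochastic and satisfies $\|B-I\|_\infty\le2\eta$. Hence $\|B^{-1}\|_\infty\le2$ for small $c$. Define

$$\nu_k(x)=\frac1{|\mathcal X|}+(n-1)\sum_m(B^{-1})_{km}\big(\mu(x)-Q_m(x)\big).$$

These values sum to one over $x$. They are nonnegative for small $c$, since $2n\eta|\mathcal X|\to0$. Under $H_m$, the final law of $x$ is

$$\Big(1-\frac1n\Big)Q_m(x)+\frac1n\sum_kB_{mk}\nu_k(x)=\Big(1-\frac1n\Big)\mu(x)+\frac1{n|\mathcal X|}. \tag{12}$$

This does not depend on $m$.

*The law of $T$.* Fix $x$ and proceed by induction on $t$. Put

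$$b_{mk}=\mathbf P_m(x,\ T\ge t,\ k\text{ is certified at check }t),\qquad \lambda=\min_kb_{kk}.$$

By (7), $b_{mk}\le c\,b_{kk}$ for $m\ne k$. If $\lambda=0$, set every $a_k(x,t)=0$.

Otherwise let $J_{mk}=b_{mk}/b_{kk}$ for $m\ne k$, and $J_{kk}=0$. When $Mc<1$, the map $y\mapsto\mathbf 1-Jy$ is a contraction of $[0,1]^M$ into itself. With $y$ its fixed point, set

$$a_k(x,t)=\lambda y_k/b_{kk}\in[0,1].$$

In both cases, for every $m$,

$$\mathbf P_m(x,\ T=t)=\sum_kb_{mk}\,a_k(x,t)=\lambda .$$

So $\mathbf P_m(x,\ T>t)$ does not depend on $m$ either. Evaluate it at an index $k$ with $b_{kk}=\lambda$:

$$\mathbf P(x,\ T>t)=\mathbf P_k(x,\ T\ge t,\ k\text{ is not certified at check }t).$$

Bound the right side by its sum over all $k$, and then sum over $x$ and $t$. This gives the stated bound on $\mathbf ET$. By Lemma 2, $T$ is almost surely finite, so the policy is concealed. ∎

**Proposition 2.** *The CBS policy satisfies $\mathbf E\tau_s\to2M-2$ and*

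$$R(\Gamma)=c\Big(Mn+\Big(\mathbf E\sum_j\xi_j+M\varepsilon\Big)\sqrt n+o(\sqrt n)\Big).$$

*Proof:* Lemmas 2 and 3 give $\mathbf ET\to0$. The two passes use $2M-2$ switches, and each later round uses at most $M$. By (12) and dominated convergence,

$$\mathbf Ex_j=h+(\mathbf E\xi_j+\varepsilon)\sqrt n+o(\sqrt n).$$

The later rounds add $o(\sqrt n)$ expected probes. The error and switching costs are $O(c)$. ∎

Letting $\varepsilon\to0$ and $\mathbf E\sum_j\xi_j\to K$ slowly enough proves the upper bound in Theorem 2.

### 3) The Threshold

Write $\beta=\theta^2(v_1-v_0)$. The inequality in (4) is equivalent to $v_0+M\beta\ge0$.

**Lemma 4.** *If $\xi$ is admissible and $\mathbf E\sum_j\xi_j=0$, then every $F_{mj}$ is zero almost surely, and*

$$\operatorname{Cov}(\xi)=v_0I+\beta\mathbf 1\mathbf 1^{\mathsf T}.$$

*Proof:* The first claim follows from (3). Each form $\theta\xi_m+(1-\theta)\xi_j$ is then Gaussian with variance $\theta^2v_1+(1-\theta)^2v_0$. By (11), $\xi$ is square integrable.

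For $j\ne k$, choose $m\notin\{j,k\}$. The equations $F_{mj}=F_{mk}=0$ give $\operatorname{Var}(\xi_j-\xi_k)=2v_0$. Consequently

$$\theta\operatorname{Var}\xi_m+(1-\theta)\operatorname{Var}\xi_j=\theta^2v_1+(1-\theta)^2v_0+2\theta(1-\theta)v_0=v_0+\beta$$

for all $m\ne j$. Since $M\ge3$, every variance equals $v_0+\beta$. Every covariance then equals $\beta$. ∎

*Proof of (4):* Suppose that $K=0$, and take admissible vectors whose costs tend to zero. By (3), each $F_{mj}$ tends to zero in $L^1$. By (11), the vectors are tight. A subsequential limit of the $M$ couplings has every $F_{mj}=0$, so it is admissible with cost zero. Lemma 4 gives

$$0\le\operatorname{Var}\sum_j\xi_j=M(v_0+M\beta).$$

Conversely, suppose that $v_0+M\beta\ge0$. Then $v_0I+\beta\mathbf 1\mathbf 1^{\mathsf T}$ is positive semidefinite. Let $\xi$ be centered Gaussian with this covariance. For fixed $m$, the vectors

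$$\big(\theta\xi_m+(1-\theta)\xi_j\big)_{j\ne m}\qquad\text{and}\qquad\big(-\theta\sqrt{v_1}Z_m-(1-\theta)\sqrt{v_0}Z_j\big)_{j\ne m}$$

are both centered Gaussian with covariance $\theta^2v_1\mathbf 1\mathbf 1^{\mathsf T}+(1-\theta)^2v_0I$. We can therefore couple $\xi$ and $Z$ so that the two vectors coincide. Thus $\xi$ is admissible and $K=0$. This completes the proof of Theorem 2. ∎

### 4) The Number of Switches

*Proof of Theorem 3:* In case (a), we first arrange that cells are first visited in the order $1,\dots,M$. Simulate the policy, and whenever it requests a new cell, assign that name to the lowest-numbered unvisited cell. At the end, match any unvisited cells in order.

For each path this renaming is a bijection, and the prior is uniform. So the risk and the law of $\tau_s$ are unchanged. The target also remains uniform given the path, so the new policy is concealed.

Now suppose, in either case, that the conclusion fails. Proposition 1 gives a subsequence and an admissible limit $\xi$ of cost zero. By Lemma 4, $\operatorname{Var}\xi_j=v_0+\beta$ for all $j$, and under $H_m$ there is a variable $\zeta$ with

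$$\xi_j=\zeta-\sqrt{v_0}Z_j\quad(j\ne m),\qquad \xi_m=-\frac{1-\theta}\theta\zeta-\sqrt{v_1}Z_m. \tag{13}$$

For every normal cell $j$, the variable $\zeta$ is the limit of $-(S_j(\tau)+D_0n)/(D_0\sqrt n)$. In particular, the final scores of the normal cells agree up to $o_P(\sqrt n)$.

By tightness of $\xi^c$, all cells are visited with probability tending to one. Let $k$ be the last cell to appear on the route. It is $M$ in case (a) and is fixed in case (b).

Let $\sigma$ be the time just before the first probe of $k$, or $\tau$ if there is none. The scores at time $\sigma$ are independent of the observation sequence of cell $k$.

With probability tending to one there are at most $2M-2$ visits, so at most $M-2$ follow the first visit to $k$. Hence some cell $i\ne k$ is never probed after $\sigma$.

*(a)* Work under $H_k$. For $j\ne k$, the process $e^{S_j}$ is a nonnegative martingale, so $S_j(\tau)\le S_j(\sigma)+O_P(1)$. Also $S_i(\tau)=S_i(\sigma)$. The common final score of the normal cells is therefore

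$$\min_{j\ne k}S_j(\sigma)+o_P(\sqrt n).$$

It follows that $\zeta$ is independent of $Z_k$. By (13), $v_0+\beta\ge v_1$. This says that $(1-\theta^2)(v_0-v_1)\ge0$, which contradicts $v_1>v_0$.

*(b)* Here $i$ can be taken to be fixed. Work under $H_m$ with $m\notin\{i,k\}$. Since $S_i(\tau)=S_i(\sigma)$ with probability tending to one, $\zeta$ is again independent of $Z_k$. Now (13) gives $v_0+\beta\ge v_0$, which contradicts $v_1<v_0$. ∎
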